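\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[The Strehl bound and binary blur kernels]{The Strehl bound leads to binary blur kernels in Plug-and-Play blind super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In blind super-resolution, the Dirac kernel can be excluded by bounding the peak of the blur by a constant $M$ derived from the Strehl ratio. We ask which kernel takes its place when the image is regularized by a denoiser. For exact posterior-mean denoisers and finely sampled scenes with a fixed noise level, we answer the question for every $M\geq s^{-2}$, where $s$ is the scale factor. Whatever the true blur, all kernel entries of a global minimizer, with at most one exception, equal $0$ or $M$. If $M$ is less than one third of the regularization parameter, the same holds at every local minimizer, with at most two exceptions. For arbitrary denoisers we prove a non-asymptotic inequality. For wide blurs it shows that either the kernel is essentially binary, or the image contains grain of root mean square size at least $\sigma/(s\sqrt L)$, where $\sigma$ is the noise level and $L$ bounds the curvature of the regularizer. This constant is optimal.
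\end{abstract}
\maketitle

\section{Introduction}
The blur in a clinical magnetic resonance image is only partly known, because the scanner processes the data before releasing them. To sharpen such images for the diagnosis of multiple sclerosis, Cannas et al.\ \cite{Cannas} recently used a blind super-resolution model. The data are
\begin{equation}\label{eq:data}
b=S(\theta_* * x_*)+\nu ,
\end{equation}
where $x_*\in\R^n$ is the scene, $\theta_*$ is the blur, $S\in\R^{m\times n}$ downsamples by a factor $s$ in each direction, and $\nu$ is white Gaussian noise of variance $\sigma^2$. Image and kernel are estimated together by minimizing
\begin{equation}\label{eq:F}
F(x,\theta)=\frac12\|S(\theta*x)-b\|^2+\phi(x)
\end{equation}
over $\R^n\times\Omega$, where
\[
\Omega=\Big\{\theta:\ 0\leq\theta\leq M,\ \sum_j\theta_j=1\Big\}.
\]
In \cite{Cannas}, $\phi(x)=\frac\lambda2\|x-\mathcal N(x)\|^2$ is the Plug-and-Play (PnP) regularizer of \cite{Hurault}, built on a denoising network $\mathcal N$. The bound $M$ comes from the Strehl ratio, and its purpose is to exclude the Dirac kernel, the classical trivial solution of blind deconvolution. The convergence theorem of \cite{Cannas} yields a stationary point of $F$, but it does not say which kernel is found. We therefore ask: \emph{once the Strehl bound has removed the Dirac kernel, what takes its place?}

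The Dirac kernels are the vertices of the simplex. We show that, in wide ranges of the parameters, the minimizers simply move to the vertices of $\Omega$. The cause is the noise. Eliminating $x$ from \eqref{eq:F} leaves a term that rewards the kernels through which the image can best fit $\nu$, and this term is present even if the denoiser knows the scene exactly.

\textit{Contributions.} We call a pixel $j$ \emph{gray} if $0<\theta_j<M$. The first two results concern a fixed kernel window, fine sampling of the scene, and exact denoisers. The latter include the posterior mean of any prior whose support is compact in $L^2$ and contains the scene (Remark \ref{rem:exact}).
\begin{itemize}
\item[\textit{(i)}] If $M\geq s^{-2}$ and the window contains an $s\times s$ square, every global minimizer has a vertex of $\Omega$ as its kernel, for every $\lambda$ (Theorem \ref{thm:global}). For the two values of $M$ used in \cite{Cannas}, the nonzero entries are exactly $(0.45,0.45,0.1)$ and $(0.6,0.4)$, whatever the true blur.
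\item[\textit{(ii)}] If $3M<\lambda$, every local minimizer has at most two gray pixels. For all $M$ and $\lambda$, an explicit ball around a symmetric true kernel with gray off-centre pixels contains no local minimizer (Theorem \ref{thm:local}). A generic true kernel is not even approached by stationary points (Theorem \ref{thm:stationary}).
\item[\textit{(iii)}] For any regularizer with $L$-Lipschitz gradient, gray pixels at a local minimizer force grain into the image (Theorem \ref{thm:any}). In particular, a wide bell-shaped blur can be recovered in $\ell^1$ only at the price of a root mean square image error of at least $\sigma/\sqrt L$. This threshold is attained (Proposition \ref{prop:sharp}).
\end{itemize}

\textit{Related works.} The Strehl constraint is due to Desider\`a and Carbillet \cite{Desidera}. Prato et al.\ \cite{Prato} combined it with a convergent algorithm for Poisson data. They obtained good kernels for sparse star fields, whereas more complex objects required early stopping. We know of no description of the minimizers under this constraint.

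\noindent Without the constraint, the preference of joint estimation for the Dirac kernel is well understood \cite{Benichoux,Levin,Perrone}. For parametric kernels, a degeneracy was shown in \cite{Blanco}, and F\'etick et al.\ \cite{Fetick} observed numerically that the estimate lies at the sharpest corner of the parameter box. The usual remedy is to integrate out the image \cite{Dworaczyk,Levin}.

\noindent For learned priors, the closest work is that of Nguyen, Pauwels and Weiss \cite{Nguyen}. They prove that the Dirac kernel is globally optimal if it is feasible and blurring never increases the regularizer. They also prove that, under a Morse--Bott condition and suitable injectivity conditions, a local minimizer near the truth survives sufficiently small perturbations of noiseless data. Our global result needs neither a feasible Dirac kernel nor a preference for blur. Our local results show that, on finely sampled scenes, the favourable local minimizer disappears at any fixed noise level per pixel.

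\noindent The elimination in Lemma \ref{lem:opt} is the one familiar from total least squares \cite{Golub}, which was applied to uncertain blurs in \cite{Mesarovic}. The example in Proposition \ref{prop:sharp} adapts the classical consistency of that estimator \cite{Gleser}.

\textit{Contents.} Section \ref{sec:2} fixes the model and the notation. Section \ref{sec:3} contains the results and their proofs. Section \ref{sec:4} evaluates them for concrete parameters, and Section \ref{sec:5} states what remains open.

\section{The model considered}\label{sec:2}
Images are functions on $(\Z/N\Z)^2$, where $N$ is a multiple of $s\geq1$, so that $n=N^2$ and $m=n/s^2$. We write $(\tau_jx)(l)=x(l-j)$ and $(Sx)(l)=x(sl)$. Kernels are supported in a window $W\subset\{j\in\Z^2:|j|_\infty<N/2\}$, and $1/|W|\leq M\leq1$. The unit mass at $j$ is $\delta_j$. For $\eta\in\R^W$ we set
\[
A_\eta x=S(\eta*x)=\sum_j\eta_jS\tau_jx .
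\]
We call $\eta$ \emph{admissible} for a set $E$ if it is supported in $E$ and has zero sum. The vertices of $\Omega$ are the kernels with at most one gray pixel. They are permutations of one another and have $\lceil1/M\rceil$ nonzero entries.

A \emph{coset} is a class of $\Z^2$ modulo $s\Z^2$, indexed by $c\in\{0,\dots,s-1\}^2$. The subimages $x^c=S\tau_cx$ partition the entries of $x$. For $z\in\R^m$, let $\hat z$ be the unitary discrete Fourier transform, defined on a grid $\Gamma$ of $m$ points of $\T^2=(\R/2\pi\Z)^2$. To an image $x$ and a finitely supported kernel $\eta$ we associate the $\mathbb C^{s^2}$-valued functions
\[
\hat x=\big(\widehat{x^c}\big)_c,\qquad
\hat\eta(\omega)=\Big(\sum_{k\in\Z^2}\eta_{sk+c}\,e^{-\mathrm ik\cdot\omega}\Big)_c .
\]
Then $\widehat{A_\eta x}=\sum_c\hat\eta_c\hat x_c$, and $A_\theta A_\eta^T$ is the Fourier multiplier
\begin{equation}\label{eq:symbol}
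\langle\hat\theta,\hat\eta\rangle(\omega)=\sum_{k\in\Z^2}e^{-\mathrm ik\cdot\omega}\sum_l\theta_{l+sk}\,\eta_l .
\end{equation}
We denote by $\avg$ the mean over $\Gamma$ and by $d\omega$ the uniform probability on $\T^2$. We have $|\hat\eta|\leq\|\eta\|_1$ and $\avg|\hat\eta|^2=\int|\hat\eta|^2d\omega=\|\eta\|^2$. In particular,
\begin{equation}\label{eq:energy}
\|A_\theta\|\leq1,\qquad \avg|\hat\theta|^2=\int|\hat\theta|^2d\omega\leq M,\qquad\forall\ \theta\in\Omega .
\end{equation}
The \emph{spectral measure} of $z\in\R^m$ is $\mu_z=\frac1m\sum_{\omega\in\Gamma}|\hat z(\omega)|^2\delta_\omega$.

All limits are taken as $N\to\infty$, possibly along a subsequence, and the index $N$ is omitted. A sequence of images $u$ is \emph{clean} if
\[
\|u\|=O(\sqrt n)\qquad\text{and}\qquad\|u-\tau_ju\|=o(\sqrt n)\quad\text{for every fixed } j\in\Z^2 .
\]
Edges are allowed: the pixel averages of any fixed function in $L^2$ form a clean sequence.

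\section{The structure of the minimizers}\label{sec:3}
We work under the following hypotheses.

\begin{assumption}\label{ass}
The numbers $s$, $\sigma>0$ and $L>0$ do not depend on $N$.
\begin{itemize}
\item[\textit{(i)}] The function $\phi$ is continuously differentiable and bounded from below, and
\begin{equation}\label{eq:descent}
\phi(x+\xi)\leq\phi(x)+\langle\nabla\phi(x),\xi\rangle+\frac L2\|\xi\|^2,\qquad\forall\ x,\xi\in\R^n .
\end{equation}
\item[\textit{(ii)}] The data are given by \eqref{eq:data}, where $\theta_*\in\Omega$ and $x_*$ are deterministic and $x_*$ is clean.
\end{itemize}
\end{assumption}

Inequality \eqref{eq:descent} holds if $\nabla\phi$ is $L$-Lipschitz, as assumed in \cite{Cannas}. We require neither convexity nor shift invariance. The denoiser associated with $\phi$ is
\[
D(x)=x-\frac1L\nabla\phi(x).
\]
If the gradient-step denoiser $I-\nabla\phi/\lambda$ of \cite{Hurault} is monotone, we may take $L=\lambda$, and $D$ is then that denoiser.

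\begin{remark}[Exact denoisers]\label{rem:exact}
Let $\mathcal K$ be a compact convex subset of $L^2(\R^2/\Z^2)$, for instance the functions with values in $[0,1]$ and total variation below a given bound. Let $\Pi v\in\R^n$ be the vector of pixel averages of $v$, and let $x_*=\Pi v_*$ with $v_*\in\mathcal K$. Since $\|\Pi v\|\leq\sqrt n\|v\|_{L^2}$, we have
\begin{equation}\label{eq:modulus}
\frac{\|u-\tau_ju\|}{\sqrt n}\leq\sup_{v\in\mathcal K}\|v-v(\cdot-j/N)\|_{L^2},\qquad\forall\ u\in\Pi\mathcal K .
\end{equation}
By compactness, the right-hand side tends to zero with $|j|/N$. Thus every sequence in $\Pi\mathcal K$ is clean. We call the following two denoisers \emph{exact}.

(a) Let $\mathcal N$ be the projection onto $\Pi\mathcal K$ and $\phi(x)=\frac\lambda2\|x-\mathcal N(x)\|^2$. Then $\nabla\phi=\lambda(I-\mathcal N)$ is $\lambda$-Lipschitz, and $D=\mathcal N$.

(b) Let $\pi$ be any probability on $\mathcal K$ whose support contains $v_*$, let $t>0$, and set
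\[
\phi(x)=-\lambda t\log\int e^{-\|x-\Pi v\|^2/(2t)}\,d\pi(v).
\]
This is the potential that diffusion models and gradient-step denoisers aim to learn. Differentiation gives Tweedie's formulas: $x-\nabla\phi(x)/\lambda$ is the posterior mean of $\Pi v$ under Gaussian noise of variance $t$, and $\nabla^2\phi=\lambda(I-\Sigma/t)\preceq\lambda I$, where $\Sigma$ is the posterior covariance. Moreover $\phi\geq0$, and for every $\varepsilon>0$
\[
\phi(x_*)\leq\tfrac12\lambda n\varepsilon^2-\lambda t\log\pi\{v:\|v-v_*\|_{L^2}<\varepsilon\}.
\]

In both cases Assumption \ref{ass} holds with $L=\lambda$, the map $D$ takes all its values in $\Pi\mathcal K$, and
\begin{equation}\label{eq:plausible}
\phi(x_*)-\inf\phi=o(n).
\end{equation}
Since $\phi$ is coercive, $F$ has global minimizers.
\end{remark}

\subsection{Optimality conditions}
For $\theta\in\Omega$ let $C_\theta=(I+A_\theta A_\theta^T/L)^{-1}$, which is the multiplier $L/(L+|\hat\theta|^2)$. We shall use the identity
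\begin{equation}\label{eq:ridge}
\min_\zeta\ \|A_\theta\zeta+w\|^2+L\|\zeta\|^2=\langle w,C_\theta w\rangle,
\end{equation}
in which the minimum is attained at $\zeta=-A_\theta^TC_\theta w/L$. The first lemma expresses the optimality conditions through the denoised image alone.

\begin{lemma}\label{lem:opt}
Let Assumption \ref{ass}(i) hold, let $(x,\theta)$ be a stationary point of $F$ on $\R^n\times\Omega$, and let $\eta$ be admissible for the set of gray pixels of $\theta$. Write $A=A_\theta$, $B=A_\eta$, $r=Ax-b$ and $y=D(x)$. Then
\begin{equation}\label{eq:first}
x=y-\tfrac1LA^Tr,\qquad r=C_\theta(Ay-b),\qquad\langle r,BA^Tr\rangle=L\langle r,By\rangle .
\end{equation}
If $(x,\theta)$ is a local minimizer, then also
\begin{gather}
\|A\xi+Bx\|^2+2\langle r,B\xi\rangle+L\|\xi\|^2\geq0,\qquad\forall\ \xi\in\R^n,\label{eq:second}\\
\|B^Tr\|^2\leq L\langle w,C_\theta w\rangle,\qquad\text{where } w=By-\tfrac1L(AB^T+BA^T)r .\label{eq:key}
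\end{gather}
\end{lemma}

\begin{proof}
Stationarity in $x$ reads $A^Tr+\nabla\phi(x)=0$, which is the first identity. Applying $A$ to it gives the second. Since $\theta+t\eta\in\Omega$ for small $|t|$, stationarity in $\theta$ gives $\langle r,Bx\rangle=0$, which is the third.

The residual at $(x+t\xi,\theta+t\eta)$ is $r+t(A\xi+Bx)+t^2B\xi$. By \eqref{eq:descent} and stationarity, $F(x+t\xi,\theta+t\eta)-F(x,\theta)$ is at most $t^2/2$ times the left-hand side of \eqref{eq:second}, plus $O(|t|^3)$. This proves \eqref{eq:second}. With $\xi=\zeta-B^Tr/L$, inequality \eqref{eq:second} becomes $\|A\zeta+w\|^2+L\|\zeta\|^2\geq\|B^Tr\|^2/L$, and \eqref{eq:key} follows from \eqref{eq:ridge}.
\end{proof}

Next we collect the properties of the noise. For $T>0$, define the clipped noise level of the data by
\[
\sigma_T^2=\avg\,\min\{|\hat b|^2,T^2\}.
\]

\begin{lemma}\label{lem:noise}
Under Assumption \ref{ass}(ii), the following hold almost surely: $\mu_\nu\to\sigma^2d\omega$ weakly, $\avg|\hat\nu|^4$ is bounded, and
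\begin{equation}\label{eq:clip}
\liminf\sigma_T^2\geq\sigma^2(1-e^{-T^2/\sigma^2}),\qquad T=\sigma,2\sigma,3\sigma,\dots
\end{equation}
\end{lemma}

\begin{proof}
The coefficients $\hat\nu(\omega)$ are independent, apart from the conjugate pairs $\pm\omega$. Hence $\avg|\hat\nu|^4$, $\sigma_T^2$ and $\int g\,d\mu_\nu$, for continuous $g$, have variance $O(N^{-2})$. By Chebyshev's inequality and the Borel--Cantelli lemma, each differs from its mean by $o(1)$ almost surely. The first two claims follow, with $g$ ranging over a countable dense set.

Except at four frequencies at most, $\hat\nu(\omega)$ is a circular complex Gaussian variable. Translating it does not increase the probability of a centred disc \cite{Anderson}. Thus $\mathbb P(|\hat b(\omega)|^2>t)\geq e^{-t/\sigma^2}$, and integration over $0<t<T^2$ gives \eqref{eq:clip}.
\end{proof}

From now on we work on the event of Lemma \ref{lem:noise}. It does not depend on $\phi$ or on the choice of the minimizers.

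\subsection{Fixed kernel window}\label{sec:fixed}
In this subsection $W$, $M$ and $\theta_*$ do not depend on $N$. We consider sequences of stationary points whose denoised images $D(x)$ are clean. For exact denoisers this is no restriction, so the results then apply to all stationary points or minimizers at once. The next lemma passes to the limit in Lemma \ref{lem:opt}.

\begin{lemma}\label{lem:limit}
Let Assumption \ref{ass} hold, and let $(x,\theta)$ be a sequence of stationary points such that $y=D(x)$ is clean. There is a subsequence along which $\theta$ converges to some $\vartheta\in\Omega$, the set $E$ of gray pixels of $\theta$ is constant, $\theta=\vartheta$ outside $E$, and
\[
\mu_{A_\theta y-b}\longrightarrow\mu=\sigma^2d\omega+\alpha\delta_0\qquad\text{weakly, for some }\alpha\geq0 .
\]
If $\|y-x_*\|=o(\sqrt n)$, then $\alpha=0$. Every $\eta$ admissible for $E$ satisfies
\begin{equation}\label{eq:lim1}
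\int\frac{\re\langle\hat\vartheta,\hat\eta\rangle}{(L+|\hat\vartheta|^2)^2}\,d\mu=0 .
\end{equation}
If the points are local minimizers, it also satisfies
\begin{equation}\label{eq:lim2}
Q(\eta):=\int\frac{4(\re\langle\hat\vartheta,\hat\eta\rangle)^2-(L+|\hat\vartheta|^2)|\hat\eta|^2}{(L+|\hat\vartheta|^2)^3}\,d\mu\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $z=A_\theta y-b=v-\nu$, with $v=A_\theta y-A_{\theta_*}x_*$. The measures $\mu_z$ have bounded mass, $\Omega$ is compact, and $W$ has finitely many partitions into zero, gray and saturated pixels. We can therefore extract a subsequence with the stated properties of $\theta$, along which $\mu_z$ converges to a positive measure $\mu$.

Shifting $v$ by $k\in\Z^2$ amounts to shifting $y$ and $x_*$ by $sk$. Since both are clean, $\int|1-e^{\mathrm ik\cdot\omega}|^2d\mu_v\to0$. Taking $k=(1,0)$ and $k=(0,1)$, we get $\int g\,d\mu_v\to0$ for every continuous $g\geq0$ that vanishes near the origin. The triangle inequality for the seminorm $z\mapsto(\int g\,d\mu_z)^{1/2}$ then gives $\int g\,d\mu=\sigma^2\int g\,d\omega$. Hence $\mu$ has the stated form.

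For every zero-sum $\eta\in\R^W$ and every clean $u$,
\begin{equation}\label{eq:small}
\|A_\eta u\|\leq\|\eta\|_1\max_{j\in W}\|\tau_ju-u\|=\|\eta\|_1\,o(\sqrt m).
\end{equation}
If $\|y-x_*\|=o(\sqrt n)$, it follows that $v=A_\theta(y-x_*)+A_{\theta-\theta_*}x_*$ has norm $o(\sqrt m)$, so $\alpha=0$.

Finally, divide \eqref{eq:key} and the last identity of \eqref{eq:first} by $m$. The terms containing $By$ vanish in the limit by \eqref{eq:small}. Since $r=C_\theta z$, the remaining terms are integrals against $\mu_z$ of continuous functions that converge uniformly. The identity gives \eqref{eq:lim1}. The inequality gives
\[
\int\frac{L^2|\hat\eta|^2}{(L+|\hat\vartheta|^2)^2}\,d\mu\leq\int\frac{4L^2(\re\langle\hat\vartheta,\hat\eta\rangle)^2}{(L+|\hat\vartheta|^2)^3}\,d\mu,
\]
which is \eqref{eq:lim2}.
\end{proof}

The true kernel has disappeared from these conditions. Apart from the atom at the origin, they are the optimality conditions of
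\begin{equation}\label{eq:Psi}
\Psi(\theta)=\int\frac{L}{L+|\hat\theta(\omega)|^2}\,d\omega .
\end{equation}
This already confines the limits of stationary points to a small set.

\begin{theorem}\label{thm:stationary}
Let $\mathcal F$ be a relatively open face of $\Omega$ whose elements have two gray pixels in the same coset. There is a set $Z\subset\mathcal F$, of Lebesgue measure zero in $\mathcal F$ and depending only on $\mathcal F$, $s$ and $L$, with the following property. Under Assumption \ref{ass}, if $(x,\theta)$ are stationary points with $D(x)$ clean, every limit point of $\theta$ in $\mathcal F$ belongs to $Z$. In particular, no true kernel $\theta_*\in\mathcal F\setminus Z$ is such a limit point.
\end{theorem}

\begin{proof}
Let $i,j$ be the two pixels, $\eta=\delta_i-\delta_j$, and $Z=\{\theta\in\mathcal F:\partial_\eta\Psi(\theta)=0\}$. If $\theta\to\vartheta\in\mathcal F$, then $i,j\in E$ in Lemma \ref{lem:limit}. Since $\hat\eta(0)=0$, equation \eqref{eq:lim1} says that $\vartheta\in Z$.

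For each $\theta$, the function $t\mapsto\Psi(\theta+t\eta)$ is positive and real analytic on $\R$. It tends to zero as $t\to\infty$, because $\hat\eta\neq0$ almost everywhere. It is therefore not constant, and its critical points are isolated. Thus $Z$ meets each line parallel to $\eta$ in a finite set, and Fubini's theorem shows that $Z$ is null.
\end{proof}

The second-order condition gives much more for local minimizers.

\begin{theorem}\label{thm:local}
Let Assumption \ref{ass} hold, and let $(x,\theta)$ be a sequence of local minimizers such that $D(x)$ is clean.
\begin{itemize}
\item[\textit{(i)}] If $3M<L$, then $\theta$ has at most two gray pixels for all large $N$. If in addition $\|D(x)-x_*\|=o(\sqrt n)$, then $\theta$ is a vertex of $\Omega$ for all large $N$.
\item[\textit{(ii)}] For any $M$ and $L$, and all large $N$, the gray pixels of $\theta$ meet at most four cosets. If $s\geq2$, they contain no $2\times4$ block.
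\item[\textit{(iii)}] For any $M$ and $L$, if $\theta_*$ is even and $\Delta=\max_{j\neq0}\min\{\theta_{*,j},M-\theta_{*,j}\}$, then
\[
\liminf\|\theta-\theta_*\|_1\geq\min\big\{2\Delta,\sqrt{L/3}\big\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
In each case we take a subsequence along which the claim fails, apply Lemma \ref{lem:limit}, and contradict \eqref{eq:lim2}.

(i) Suppose that an admissible $\eta\neq0$ satisfies
\begin{equation}\label{eq:two}
\alpha\langle\hat\vartheta(0),\hat\eta(0)\rangle=0,\qquad\int|\hat\vartheta|^2|\hat\eta|^2d\omega\leq M\|\eta\|^2 .
\end{equation}
By the first condition, the contribution of the atom to $Q(\eta)$ is nonpositive. By the Cauchy--Schwarz inequality, the numerator in \eqref{eq:lim2} is at most $(3|\hat\vartheta|^2-L)|\hat\eta|^2$. Considering $t\leq L/3$ and $t\geq L/3$ separately, we see that
\[
\frac{3t-L}{(L+t)^3}\leq\frac{3t-L}{(4L/3)^3},\qquad\forall\ t\geq0 .
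\]
Therefore $Q(\eta)\leq\sigma^2(4L/3)^{-3}(3M-L)\|\eta\|^2<0$. Hence no admissible $\eta\neq0$ satisfies \eqref{eq:two}.

If $E$ contains two pixels $j$ and $j+sk$, take $\eta=\delta_j-\delta_{j+sk}$. Then $|\hat\eta|^2=2-2\cos(k\cdot\omega)$ vanishes at the origin. By \eqref{eq:symbol} and $\vartheta\geq0$,
\[
\int|\hat\vartheta|^2|\hat\eta|^2d\omega=2\|\vartheta\|^2-2\sum_l\vartheta_{l+sk}\vartheta_l\leq2M,
\]
so \eqref{eq:two} holds. The pixels of $E$ must therefore lie in distinct cosets. Then $|\hat\eta|\equiv\|\eta\|$ for every admissible $\eta$, and the second condition in \eqref{eq:two} follows from \eqref{eq:energy}. The first is one real linear equation, which is void if $\alpha=0$. Since the admissible vectors form a space of dimension $|E|-1$ when $E\neq\emptyset$, we obtain $|E|\leq2$, and $|E|\leq1$ if $\alpha=0$.

(ii) Suppose that $\eta_1,\dots,\eta_4$ are admissible and nonzero, and that for every $\omega$ the vectors $\hat\eta_i(\omega)$ are orthogonal with a common norm $\beta(\omega)$. Bessel's inequality gives $\sum_i|\langle\hat\vartheta,\hat\eta_i\rangle|^2\leq\beta^2|\hat\vartheta|^2$. Hence
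\[
\sum_{i=1}^4Q(\eta_i)\leq-\int\frac{4L\beta^2}{(L+|\hat\vartheta|^2)^3}\,d\mu<0,
\]
which is impossible. If $E$ contains five pixels in distinct cosets, an orthonormal basis of the zero-sum vectors on these pixels is such a family. This proves the first claim. It also proves the second for $s\geq3$, because a $2\times4$ block then meets at least six cosets. For $s=2$, the block splits into four pairs $\{j,j+(0,2)\}$, one in each coset, and the vectors $\delta_j-\delta_{j+(0,2)}$ form such a family.

(iii) Suppose that $\|\vartheta-\theta_*\|_1<\min\{2\Delta,\sqrt{L/3}\}$, and let $j$ attain the maximum defining $\Delta$. Since $\vartheta-\theta_*$ has zero sum, its entries are smaller than $\Delta$ in modulus. Thus $\pm j$ are gray pixels of $\vartheta$, and $\eta=\delta_j-\delta_{-j}$ is admissible for $E$.

Split $\vartheta$ into its even and odd parts $\vartheta^+$ and $\vartheta^-$. For a pair consisting of an even and an odd kernel, the coefficients in \eqref{eq:symbol} are odd in $k$, so the multiplier is purely imaginary. It follows that
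\[
\re\langle\hat\vartheta,\hat\eta\rangle=\re\langle\hat\vartheta^-,\hat\eta\rangle,\qquad
|\hat\vartheta|^2=|\hat\vartheta^+|^2+|\hat\vartheta^-|^2 .
\]
The numerator in \eqref{eq:lim2} is therefore at most $(3|\hat\vartheta^-|^2-L)|\hat\eta|^2$. As $\vartheta^-$ is also the odd part of $\vartheta-\theta_*$, we have $|\hat\vartheta^-|\leq\|\vartheta-\theta_*\|_1<\sqrt{L/3}$. Hence $Q(\eta)<0$.
\end{proof}

We can now identify the kernels that replace the Dirac kernel as global minimizers.

\begin{theorem}\label{thm:global}
Let Assumption \ref{ass} and \eqref{eq:plausible} hold, and let $(x,\theta)$ be a sequence of global minimizers such that $D(x)$ is clean. Then every limit point of $\theta$ minimizes $\Psi$ on $\Omega$. Moreover, the following hold for all large $N$.
\begin{itemize}
\item[\textit{(i)}] If $3M<L$, then $\theta$ is a vertex of $\Omega$.
\item[\textit{(ii)}] If $M\geq s^{-2}$ and $W$ meets every coset, then, for any $L$, the kernel $\theta$ is a vertex of $\Omega$ whose nonzero entries lie in distinct cosets.
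\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove the claims along any subsequence given by Lemma \ref{lem:limit}. Choosing $\xi=-\nabla\phi(u)/L$ in \eqref{eq:descent} yields
\begin{equation}\label{eq:grad}
\|\nabla\phi(u)\|^2\leq2L(\phi(u)-\inf\phi),\qquad\forall\ u\in\R^n .
\end{equation}
With $z=A_\theta D(x)-b$, it follows from \eqref{eq:grad} and \eqref{eq:first} that
\[
2(F(x,\theta)-\inf\phi)\geq\|r\|^2+\tfrac1L\|A_\theta^Tr\|^2=\langle z,C_\theta z\rangle .
\]
For an upper bound, fix $\theta'\in\Omega$ and set $\zeta=A_{\theta'}^TC_{\theta'}\nu/L$, so that $\|\zeta\|=O(\sqrt m)$. By \eqref{eq:plausible} and \eqref{eq:grad}, $\|\nabla\phi(x_*)\|=o(\sqrt m)$. Using \eqref{eq:descent}, \eqref{eq:small} and \eqref{eq:ridge}, we obtain
\[
2(F(x_*+\zeta,\theta')-\inf\phi)\leq\|A_{\theta'}\zeta-\nu\|^2+L\|\zeta\|^2+o(m)=\langle\nu,C_{\theta'}\nu\rangle+o(m).
\]
We compare the two bounds, divide by $m$ and pass to the limit:
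\[
\sigma^2\Psi(\vartheta)+\frac{\alpha L}{L+|\hat\vartheta(0)|^2}\leq\sigma^2\Psi(\theta'),\qquad\forall\ \theta'\in\Omega .
\]
Thus $\vartheta$ minimizes $\Psi$, and the choice $\theta'=\vartheta$ shows that $\alpha=0$. Claim (i) now follows from the proof of Theorem \ref{thm:local}(i).

To prove (ii), let $V$ be the common squared norm of the vertices. By Jensen's inequality and the strict convexity of the squared norm,
\[
\Psi(\theta')\geq\frac L{L+\|\theta'\|^2}\geq\frac L{L+V},\qquad\forall\ \theta'\in\Omega,
\]
with equality throughout exactly when $|\hat\theta'|$ is constant and $\theta'$ is a vertex. By \eqref{eq:symbol} and non-negativity, $|\hat\theta'|$ is constant exactly when no coset contains two nonzero entries. Such vertices exist, since $\lceil1/M\rceil\leq s^2$. Hence $\vartheta$ is one of them.

It remains to show that $\theta=\vartheta$. Since $\alpha=0$ and $|\hat\vartheta|$ is constant, \eqref{eq:lim1} reads $\sum_j\vartheta_j\eta_j=0$ for every admissible $\eta$. Thus $\vartheta$ is constant on $E$. If $|E|\geq2$, this constant is $0$ or $M$, because $\vartheta$ is a vertex. This is impossible, since $\theta$ and $\vartheta$ have the same sum over $E$ and $0<\theta<M$ there. Hence $|E|\leq1$, and the normalization gives $\theta=\vartheta$.
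\end{proof}

\begin{remark}
The kernels in Theorem \ref{thm:global}(ii) satisfy $A_\theta A_\theta^T=VI$. Like the Dirac kernel, they treat all frequencies of the data alike. With downsampling, a bound $M\geq s^{-2}$ thus leaves a whole family of trivial solutions feasible.

Some restriction on the parameters is needed for the vertex property. Let $s=1$ and $M=3/4$. At every vertex, $\Psi/L\to\int|\hat\theta|^{-2}d\omega=2$ as $L\to0$. If instead the mass $1/4$ is spread uniformly over the rest of the window, then $|\hat\theta|\geq1/2$, and the same integral tends to $16/9<2$ as $|W|\to\infty$. For a large window and small $L$, no vertex minimizes $\Psi$.
\end{remark}

\begin{remark}
Under the hypotheses of \cite[Theorem 3.5]{Cannas}, the algorithm of that paper converges to a stationary point. Theorem \ref{thm:stationary} therefore applies to its limits whenever their denoised images are clean. By \cite[Lemma 3.2]{Cannas}, the quantity $F(x_k,\theta_k)+\|x_k-x_{k-1}\|^2/(4\alpha_x)$ does not increase along the iterates. Hence a point that attracts all nearby initializations with $x_{-1}=x_0$ is a local minimizer, and the results on local minimizers cover every such point.
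\end{remark}

\subsection{Wide blurs and arbitrary denoisers}\label{sec:wide}
We now drop every condition on the output of $D$, and we allow $W$, $M$ and $\theta_*$ to depend on $N$. This includes blurs as wide as the features of the scene. We measure the roughness of an image at scale $\ell$ by
\[
\rho_\ell(u)=\frac1{\sqrt n}\max\{\|u-\tau_ju\|:\ j\in s\Z^2,\ |j|_\infty<\ell\}.
\]
The next result is deterministic and holds for every $N$. It says that gray pixels keep the reconstruction away from every image of small roughness.

\begin{theorem}\label{thm:any}
Let Assumption \ref{ass}(i) hold, let $b\in\R^m$ be arbitrary, and let $(x,\theta)$ be a local minimizer. Suppose that each of $q\geq1$ cosets contains $K\geq2$ gray pixels lying in an $\ell\times\ell$ square, which may depend on the coset. Then, for every $u\in\R^n$ and $T>0$,
\begin{equation}\label{eq:any}
\frac{\|x-u\|}{\sqrt n}+\sqrt q\,\rho_\ell(u)\ \geq\ \frac{\sigma_T^2-T^2/K}{s\big(\sigma_T\sqrt{L/q}+3T\sqrt M\big)} .
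\end{equation}
\end{theorem}

\begin{proof}
Denote the left-hand side by $\mathcal E$. One of the $q$ cosets, say $c$, satisfies $\|(x-u)^c\|\leq\|x-u\|/\sqrt q$. Let $E$ be the given set of $K$ gray pixels in it, and fix $j_0\in E$. Let $\eta_1,\dots,\eta_{K-1}$ be an orthonormal basis of the vectors admissible for $E$, and write $A=A_\theta$ and $B_i=A_{\eta_i}$. By Bessel's inequality, any vectors $v_j,v$ of a Hilbert space satisfy
\begin{equation}\label{eq:bessel}
\sum_i\Big\|\sum_{j\in E}\eta_{i,j}v_j\Big\|^2\leq\sum_{j\in E}\|v_j-v\|^2 .
\end{equation}
Define
\[
X^2=\frac1{Km}\sum_i\|B_ix\|^2,\qquad Y^2=\frac1{Km}\sum_i\|\eta_i*x\|^2,\qquad P=\frac1K\sum_i|\hat\eta_i|^2 .
\]
We apply \eqref{eq:bessel} with $(v_j,v)$ equal to $(S\tau_jx,S\tau_{j_0}u)$, to $(\tau_jx,\tau_{j_0}u)$ and to $(\hat\delta_j(\omega),0)$. Since $S\tau_j(x-u)$ is a shift of $(x-u)^c$ for $j\in E$, this gives
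\begin{equation}\label{eq:XY}
X\leq s\mathcal E/\sqrt q,\qquad Y\leq s\mathcal E,\qquad0\leq P\leq1 .
\end{equation}
Moreover, $\avg P=1-1/K$. Since $E$ lies in one coset, we also have $Y^2=\avg(P|\hat x|^2)$.

Let $p\in\R^m$ be the clipped data, whose Fourier coefficients have the phase of $\hat b$ and modulus $\min\{|\hat b|,T\}$. Set $\xi_i=B_i^Tp$. We use \eqref{eq:second} with $B=B_i$ and $\xi=t\xi_i$, sum over $i$, and divide by $Km$. The result is $X^2+2c_1t+c_2t^2\geq0$ for all $t\in\R$, where
\[
c_1=\frac1{Km}\sum_i\big(\langle A\xi_i,B_ix\rangle+\langle Ax-b,B_i\xi_i\rangle\big),\qquad
c_2=\frac1{Km}\sum_i\big(\|A\xi_i\|^2+L\|\xi_i\|^2\big).
\]
Consequently $-c_1\leq X\sqrt{c_2}$. By \eqref{eq:symbol}, \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{align*}
\frac1{Km}\sum_i\|\xi_i\|^2&=\avg(P|\hat p|^2)\leq\sigma_T^2,\\
\frac1{Km}\sum_i\|A\xi_i\|^2&\leq\avg(P|\hat\theta|^2|\hat p|^2)\leq T^2M,\\
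\frac1{Km}\sum_i\langle Ax,B_i\xi_i\rangle&\leq\avg(P|\hat\theta||\hat x||\hat p|)\leq T\sqrt M\,Y,\\
\frac1{Km}\sum_i\langle b,B_i\xi_i\rangle&=\avg(P|\hat b||\hat p|)\geq\avg(P|\hat p|^2)\geq\sigma_T^2-T^2/K .
\end{align*}
Combining these estimates, we get
\[
\sigma_T^2-T^2/K-T\sqrt M(X+Y)\leq-c_1\leq X\big(\sigma_T\sqrt L+T\sqrt M\big),
\]
and \eqref{eq:any} follows from \eqref{eq:XY}.
\end{proof}

\begin{corollary}\label{cor:wide}
Let Assumption \ref{ass} hold, let $M\to0$, and let $(x,\theta)$ be a sequence of local minimizers.
\begin{itemize}
\item[\textit{(i)}] Suppose that $W$ lies in a square of side $O(M^{-1/2})$. Suppose also that, for some $\varepsilon>0$ and every $N$, there are $q$ cosets in each of which the gray entries of $\theta$ sum to at least $\varepsilon$. Then every clean sequence $u$, and in particular $u=x_*$, satisfies
\begin{equation}\label{eq:threshold}
\liminf\frac{\|x-u\|}{\sqrt n}\geq\frac{\sqrt q}{s}\,\frac{\sigma}{\sqrt L}.
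\end{equation}
\item[\textit{(ii)}] For an exact denoiser and arbitrary windows, the number of gray pixels of $\theta$ is bounded independently of $N$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Each of the $q$ cosets has at least $\varepsilon/M$ gray pixels. For fixed $\ell$ and large $N$, the window is covered by at most $c/(M\ell^2)$ squares of side $\ell$, with $c$ independent of $\ell$. Given $K$, we can thus fix $\ell$ so that Theorem \ref{thm:any} applies for all large $N$. Now $\rho_\ell(u)\to0$, and the right-hand side of \eqref{eq:any} increases with $\sigma_T$. We use \eqref{eq:clip} and let $N$, then $K$, then $T$ tend to infinity.

(ii) Write $A=A_\theta$ and $G=(LI+A^TA)^{-1}$. By \eqref{eq:first}, $x=u+GA^T\nu$, where $u=G(LD(x)+A^TA_{\theta_*}x_*)$. Since $|\hat\theta|\leq1$, inequality \eqref{eq:energy} and Lemma \ref{lem:noise} give
\[
\frac{\|x-u\|^2}{m}\leq\frac{\avg(|\hat\theta|^2|\hat\nu|^2)}{L^2}\leq\frac{(M\avg|\hat\nu|^4)^{1/2}}{L^2}\longrightarrow0 .
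\]
The operators $G$ and $A^TA_{\theta_*}$ commute with shifts in $s\Z^2$, so $\rho_\ell(u)\leq\rho_\ell(D(x))+\rho_\ell(x_*)/L$. By \eqref{eq:modulus}, there is $\varepsilon>0$ such that $\rho_\ell(u)\leq\sigma/(10s\sqrt L)$ for $\ell=\lceil\varepsilon N\rceil$ and all $N$.

For $q=1$, $K=2$ and $T=\sigma$, the lower limit of the right-hand side of \eqref{eq:any} is at least $(\frac12-\frac1e)\sigma/(s\sqrt L)$, which exceeds this bound. Thus, for large $N$, no $\ell\times\ell$ square contains two gray pixels of one coset. There are therefore at most $s^2\lceil1/\varepsilon\rceil^2$ gray pixels.
\end{proof}

With $q=1$, part (i) shows that the total mass of the gray entries tends to zero as soon as the upper limit of the image error is below $\sigma/(s\sqrt L)$. The case $q=s^2$ concerns recovery of the kernel. Suppose that every coset contains at least $c/M$ pixels with $M/4\leq\theta_{*,j}\leq3M/4$, for some $c>0$, as it does for a sampled bell-shaped blur with peak $M$. Then $\|\theta-\theta_*\|_1\to0$ forces an image error of at least $\sigma/\sqrt L$ in the limit.

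We finally show that \eqref{eq:threshold} cannot be improved. The extremal denoiser returns the true scene with just the right amount of added grain.

\begin{proposition}\label{prop:sharp}
Fix a window $W$ that meets exactly $q$ cosets, a bound $M$ and a kernel $\theta_*\in\Omega$. Let the data be \eqref{eq:data}, with deterministic scenes such that $\|x_*\|=O(\sqrt n)$ and $\|A_\eta x_*\|^2\geq\kappa m\|\eta\|^2$ for some $\kappa>0$, all zero-sum $\eta\in\R^W$ and all large $N$. Let $g$ be independent of $\nu$, with $g^c=0$ for the cosets that $W$ misses and independent centred Gaussian entries of variance $\sigma^2/L$ elsewhere. Set $\phi(x)=\frac L2\|x-x_*-g\|^2$. Then, almost surely, the global minimizers of $F$ satisfy
\[
\theta\to\theta_*,\qquad\limsup\frac{\|x-x_*\|}{\sqrt n}\leq\frac{\sqrt q}{s}\,\frac\sigma{\sqrt L}.
\]
Consequently, the constant in \eqref{eq:threshold} is optimal for each $q=1,\dots,s^2$.
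\end{proposition}

\begin{proof}
By \eqref{eq:ridge}, $2\min_xF(x,\theta)=\langle z_\theta,C_\theta z_\theta\rangle$, where $z_\theta=A_{\theta-\theta_*}x_*+A_\theta g-\nu$. The Gaussian vector $A_\theta g-\nu$ has covariance $\sigma^2C_\theta^{-1}$. Hence
\[
\frac2m\min_xF(x,\theta)=\sigma^2+\frac1m\big\|C_\theta^{1/2}A_{\theta-\theta_*}x_*\big\|^2+R(\theta),
\]
where $R(\theta)$ has mean zero and variance $O(N^{-2})$. Almost surely, $R\to0$ on a countable dense subset of $\Omega$, and $\|g\|+\|\nu\|=O(\sqrt m)$. The latter bound makes the functions $R$ uniformly Lipschitz, so $R\to0$ uniformly. The middle term vanishes at $\theta_*$ and is at least $\kappa L\|\theta-\theta_*\|^2/(L+1)$. Therefore $\theta\to\theta_*$.

The optimal image $x(\theta)=x_*+g-A_\theta^TC_\theta z_\theta/L$ is $O(\sqrt n)$-Lipschitz in $\theta$, so it suffices to estimate it at $\theta_*$. With $A=A_{\theta_*}$,
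\[
x(\theta_*)-x_*=(LI+A^TA)^{-1}(Lg+A^T\nu).
\]
This centred Gaussian vector is supported on $qm$ pixels, where its covariance is $\sigma^2(LI+A^TA)^{-1}\preceq(\sigma^2/L)I$. Its squared norm is thus at most $qm\sigma^2/L+o(m)$ almost surely.

For the last claim, let $W$ be the part of an $sk\times sk$ square that lies in $q$ cosets, let $\theta_*$ be uniform on $W$, and let $M=2/|W|$. Take for $x_*$ a fixed typical realization of white noise of variance $1/k$, so that the hypotheses hold with $\kappa=1/(2k)$. Now let $k$ tend to infinity sufficiently slowly with $N$. The scenes become clean, and the global minimizers satisfy the hypotheses of Corollary \ref{cor:wide}(i), with equality in \eqref{eq:threshold} for $u=x_*$.
\end{proof}

\section{Numerical examples}\label{sec:4}
We evaluate the bounds of Section \ref{sec:3} for an exact denoiser and fine sampling. The figures are consequences of the theorems, and no experiments were run.

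\textit{Model parameters.} The experiments of \cite{Cannas} use $s=2$ and a $13\times13$ window, with $(\lambda,M)=(0.15,0.45)$ for FLAIR images and $(\lambda,M)=(0.075,0.6)$ for SWI images. Both bounds exceed $s^{-2}$, so Theorem \ref{thm:global}(ii) applies. As the true blur we take the normalized sampled Gaussian whose peak is exactly $M$, so that the Strehl information has no error. Its value at the four neighbours of the centre is $\Delta\approx0.1089$ and $\Delta\approx0.0870$, respectively.

\textit{Resulting kernels.} The table gives the nonzero entries of the globally optimal kernel and lower bounds for $\|\theta-\theta_*\|_1$. The global bound uses the identity $\|\theta-\theta_*\|_1=2-2\sum_j\min\{\theta_j,\theta_{*,j}\}$. The local bound is that of Theorem \ref{thm:local}(iii).

\begin{center}
\begin{tabular}{lccc}
\hline
Setting & Nonzero entries & Global minimizers & All local minimizers\\
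\hline
FLAIR & $0.45,\ 0.45,\ 0.1$ & error $\geq0.68$ & error $\geq0.21$\\
SWI & $0.6,\ 0.4$ & error $\geq0.62$ & error $\geq0.15$\\
\hline
\end{tabular}
\end{center}

\textit{Wide Gaussian blur.} Let $\theta_*$ be a sampled isotropic Gaussian with peak $M\to0$, on windows large enough for the truncated mass to vanish. By Corollary \ref{cor:wide}(ii), the kernel of any local minimizer has $1/M+O(1)$ nonzero entries. The Gaussian gives mass at most $1-1/e+o(1)$ to any set of that size. Hence $\liminf\|\theta-\theta_*\|_1\geq2/e\approx0.74$.

\section{Conclusions}\label{sec:5}
The Strehl bound removes the Dirac kernel from PnP blind super-resolution, but the degeneracy behind it remains. For exact denoisers and finely sampled scenes, noise drives the kernel to a vertex of the truncated simplex whenever $M\geq s^{-2}$ or $3M<\lambda$. It also destroys the local minimizers near a symmetric bell-shaped blur. For arbitrary denoisers and wide blurs, recovering the kernel requires grain of size $\sigma/\sqrt L$ in the image, and this threshold is sharp.

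These results do not assess the clinical images of \cite{Cannas}, which were obtained after at most $100$ iterations. A trained network need not return clean images, in which case Section \ref{sec:fixed} does not apply, although Theorem \ref{thm:any} still does. A binary kernel may also approximate a wide blur after local averaging, as a halftone does. Two questions remain open: the complete list of local minimizers when $3M\geq L$, and whether the algorithm of \cite{Cannas} avoids saddle points from almost every initialization.

\end{document}
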